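# Exact lower bounds on the length of analytical solutions for the best–worst method

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-criteria decision-making; Best–worst method (BWM); Analytical solutions; Formula length; Lower bounds

## Abstract

The nonlinear best–worst method (BWM) can be solved in closed form. This study determines how short such a solution can be, and whether short solutions survive when comparisons are added. We consider formulas that are written out in full and hold for all real-valued judgments near some consistent system. They may use arbitrary smooth operations and continuous case distinctions, including maxima, minima and absolute values. First, on every comparison graph, a formula for the optimal value must contain each judgment at least once for every cycle through it, and this bound is attained. For the BWM with $n$ criteria, the minimum length is exactly $(n-2)(2n-3)$. Second, the BWM graph is the unique minimizer among 2-connected graphs with $2n-3$ comparisons. Fewer than $2n$ additional comparisons can force exponential length, and a complete set of comparisons forces length at least $n!/2$. These two bounds also hold for the best-to-worst weight ratio, however the optimal weights are selected. Third, on the integer 1–9 scale, exact ranking by the secondary objective becomes P-hard when additional comparisons are allowed.

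## 1. Introduction

Many methods of multi-criteria decision-making derive criteria weights from pairwise comparisons. The analytic hierarchy process compares all pairs [1]. The best–worst method (BWM) of Rezaei [2] compares each criterion with two references and minimizes the largest absolute difference between a weight ratio and its judgment. This model is nonlinear and often has several optimal solutions, which motivated interval weights, a linear model [3] and a multiplicative model [4].

Wu, Liu, Zhou, Qin and Rezaei [5] treated the nonlinear model analytically. They gave formulas for the optimal value, the interval weights, and a unique solution selected by a secondary objective. Ratandhara and Kumar [6] observed that these formulas depend on the 1–9 scale and extended them to arbitrary scales. For complete matrices, Anholcer and Fülöp [7] solved a model of the same kind numerically, using shortest paths. These studies supply formulas and algorithms, but we know of no lower bound on the length of the formulas. Three questions remain.

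- Can the formula for arbitrary judgments be shortened?
- Do other comparison patterns have short analytical solutions, possibly with another choice among the optimal weights?
- Does the secondary objective remain simple when the ordinary criteria are also compared with one another?

Our contributions are as follows. The first two concern real-valued judgments and the formulas of Definition 1.

- We find the exact minimum length of a formula for the optimal value on every comparison graph. We also give a lower bound for every rule that selects optimal weights (Theorem 1).
- We characterize the BWM graph by its shortest formula, and we exhibit a sparse extension on which every formula is exponentially long (Theorem 2 and Corollary 2). No complexity assumption is used.
- We show that, with additional comparisons, the secondary objective can evaluate any monotone Boolean circuit using only the judgments 1, 2, 3 and 7 (Theorem 3).

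The main proof measures the dimension, over the rational numbers, of the slopes of a formula. Dimension arguments of this kind were used for linear circuits by Shoup and Smolensky [8], and a related measure was used for rational formulas by Kalorkoti [9]. We combine this idea with the calculus of piecewise smooth functions [10] and an independence result for the cycles of a graph.

Section 2 recalls the model. Section 3 proves the bounds, Section 4 gives examples and comparisons, and Section 5 concludes.

## 2. Best–worst method

### 2.1. The nonlinear model on a comparison graph

A *comparison graph* $G$ is a connected simple graph on $n\ge3$ criteria that contains a cycle. Each edge $f=(i,j)$ has a fixed orientation and carries a judgment $a_f=a_{ij}>0$. Cycles are simple and need not follow the orientations. The nonlinear model is

$$\xi^*(a)=\min_{w>0}\ \max_{f=(i,j)}\left|\frac{w_i}{w_j}-a_f\right|. \tag{1}$$

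Weights are considered up to a common factor. The vector $a$ is *consistent* if there is $x>0$ with $a_{ij}=x_i/x_j$ on every edge.

The BWM graph has a best criterion $B$, a worst criterion $W$, and $n-2$ *ordinary* criteria $j$. Its edges are $(B,W)$, $(B,j)$ and $(j,W)$. The reformulation in [5] also requires the fitted ratios to be at least 1. Near a consistent vector whose entries exceed 1 this requirement is inactive, so our length bounds apply to that reformulation too.

### 2.2. Analytical solutions of the BWM

For ordinary criteria put $p_j=a_{Bj}a_{jW}$ and $s_j=a_{Bj}+a_{jW}$. Then

$$\xi^*=\max\left\{\max_j\left|\frac{s_j+1-\sqrt{(s_j+1)^2-4(p_j-a_{BW})}}{2}\right|,\ \max_{i<j}\frac{|p_i-p_j|}{s_i+s_j}\right\}. \tag{2}$$

Both kinds of term come from [5], whose Eq. (20) evaluates them only for two "most inconsistent" criteria. To our knowledge, the version with all pairs is due to [6]. It also follows from Proposition 1 below.

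## 3. Lower bounds for the analytical framework

### 3.1. Analytical forms and the cycle formula

**Definition 1.** Let $\Omega$ be an open set of judgment vectors. The *analytical forms* on $\Omega$ are obtained by finitely many applications of three rules.

1. A constant or a judgment $a_e$ is a form.
2. If $F_1,\dots,F_k$ are forms, so is $\varphi(F_1,\dots,F_k)$. Here $\varphi$ is any $C^1$ function on an open set containing the values of $(F_1,\dots,F_k)$ on $\Omega$.
3. If $F_1,\dots,F_k$ are forms, so is any continuous function on $\Omega$ that equals one of $\pm F_1,\dots,\pm F_k$ at each point.

The number of occurrences of $a_e$ in $F$ is $\ell_e(F)$. In rules 2 and 3 it is $\sum_i\ell_e(F_i)$. The *length* of $F$ is $\sum_e\ell_e(F)$.

Rule 2 includes arithmetic, radicals and logarithms of positive quantities, and smooth root functions of polynomials of any degree. Rule 3 includes maxima, minima, absolute values and continuous definitions by cases. The conditions that distinguish the cases are arbitrary and are not counted.

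Choose a direction around a cycle $C$. Put $\sigma_f=1$ if the edge $f\in C$ points in that direction, and $\sigma_f=-1$ otherwise. The function

$$\psi_C(\xi)=\sum_{f\in C}\sigma_f\log(a_f-\sigma_f\xi)$$

is defined on an open interval $I_C$ containing 0. It has negative derivative and decreases from $+\infty$ to $-\infty$. It therefore has a unique zero $\xi_C$, which is a smooth function of the judgments on $C$. Reversing the direction changes the sign of $\xi_C$.

The next proposition uses the shortest-path argument of [7].

**Proposition 1.** *The minimum in (1) is attained, and*

$$\xi^*=\max_C|\xi_C|. \tag{3}$$

*If $\xi^*=\xi_C$, then every optimal $w$ satisfies $w_i/w_j=a_f-\sigma_f\xi_C$ for all $f=(i,j)\in C$.*

**Proof.** Fix $\xi\ge0$ and put $y=\log w$. The deviation on $f=(i,j)$ is at most $\xi$ exactly when

$$y_i-y_j\le\log(a_f+\xi)\qquad\text{and, if }a_f>\xi,\qquad y_j-y_i\le-\log(a_f-\xi).$$

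A system of difference constraints is feasible if and only if its network has no directed cycle of negative length. Here the cycles with two arcs have nonnegative length.

A cycle $C$ of $G$, with a chosen direction, is present in the network exactly when $\xi\in I_C$. Its length is then $-\psi_C(\xi)$, which is nonnegative exactly when $\xi\ge\xi_C$. If it is absent, $\xi$ lies to the right of $I_C$, so $\xi>\xi_C$. This proves (3). When $\xi^*=\xi_C$, the cycle has length zero, so all its constraints are tight. □

The cycles of the BWM graph are the triangles $B,j,W$ and the quadrilaterals $B,i,W,j$. Their equations are

$$(a_{Bj}-\xi)(a_{jW}-\xi)=a_{BW}+\xi,\qquad (a_{Bi}-\xi)(a_{iW}-\xi)=(a_{Bj}+\xi)(a_{jW}+\xi).$$

Solving them gives (2).

### 3.2. The minimum length of an analytical solution

We now show that (3) cannot be shortened by even one occurrence of a judgment. The first step is that each occurrence adds at most one rational dimension to the slopes at a point.

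**Proposition 2.** *Let $F$ be a form on $\Omega$, let $a^\circ\in\Omega$, and let $e$ be an edge. There is a $\mathbb Q$-subspace $V\subset\mathbb R$ of dimension at most $\ell_e(F)$ with the following property. Suppose that $g$ is $C^1$ near $a^\circ$ and that, for each $h$ in a nonempty open set,*

$$F(a^\circ+\varepsilon h)=g(a^\circ+\varepsilon h)\quad\text{for all sufficiently small }\varepsilon>0.$$

*Then $\partial g/\partial a_e(a^\circ)\in V$.*

**Proof.** By induction on $F$, we construct $V$ and a finite set of $C^1$ functions near $a^\circ$, called *branches*, such that:

- every branch has value $F(a^\circ)$ at $a^\circ$;
- at each point near $a^\circ$, $F$ equals some branch;
- every branch $b$ satisfies $\partial b/\partial a_e(a^\circ)\in V$.

Under rule 1, the only branch is $F$. Take $V=\mathbb Q$ if $F=a_e$, and $V=0$ otherwise.

Under rule 2, take all functions $\varphi(b_1,\dots,b_k)$ with $b_i$ a branch of $F_i$. The numbers $\gamma_i=\partial_i\varphi(F_1(a^\circ),\dots,F_k(a^\circ))$ do not depend on the branches chosen. By the chain rule, we may take $V=\sum_i\gamma_iV_i$.

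Under rule 3, continuity shows that near $a^\circ$ the form uses only those $\pm F_i$ whose value at $a^\circ$ is $F(a^\circ)$. Take their branches, with the corresponding signs, and $V=\sum_iV_i$. In each case $\dim V\le\ell_e(F)$.

Now consider $g$. By continuity, $g(a^\circ)=F(a^\circ)$. For each $h$ in the open set, some branch $b$ agrees with $g$ at $a^\circ+\varepsilon h$ along a sequence $\varepsilon\downarrow0$. Hence $(\nabla g-\nabla b)(a^\circ)\cdot h=0$. Finitely many hyperplanes cannot cover an open set, so $\nabla g(a^\circ)=\nabla b(a^\circ)$ for some branch $b$. □

The second step concerns the slopes that different cycles produce. Fix an edge $e$, and regard $a_f=x_i/x_j$, for $f=(i,j)$, as a monomial in indeterminates $x_1,\dots,x_n$. For an edge set $T$ containing $e$, put

$$z_f=\frac{a_e}{a_f},\qquad D_T=\sum_{f\in T}z_f.$$

If a cycle $C\ni e$ contains two given criteria $u\ne v$, let $\Pi_C$ be its $u$–$v$ path that avoids $e$, and put $N_C=\sum_{f\in\Pi_C}z_f$.

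**Proposition 3.** *Each of the following families of rational functions is linearly independent over $\mathbb Q$:*

*(1) the functions $1/D_C$, over all cycles through $e$;*

*(2) the functions $N_C/D_C$, over all cycles through $e$, $u$ and $v$.*

**Proof.** We treat both parts together by setting $N_C=z_e=1$ in part (1). We work in the unique factorization domain $\mathbb Q[x_1^{\pm1},\dots,x_n^{\pm1}]$.

The Newton polytope of an element is the convex hull of its exponent vectors. By Ostrowski's theorem, the polytope of a product is the Minkowski sum of the polytopes of its factors. See [11] for this theorem and its use in irreducibility proofs.

Write $a_f=x^{\chi_f}$. The exponents $\chi_e-\chi_f$ of the $z_f$ are distinct and lie on a sphere. Hence every exponent of $D_T$ is a vertex of its polytope, and no three are collinear. The difference of two of them has a coordinate $\pm1$, because $G$ is simple.

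Call a cycle *exceptional* if it has four edges, two pointing in each direction.

*Step 1: Distinct $D_T$ are not associates.* Grade monomials by the inner product of their exponent with $\chi_e$. Then $z_e=1$ has degree 0, and every other $z_f$ has positive degree. If $D_T$ is a unit times $D_{T'}$, comparing lowest terms shows that the unit is 1. Thus $T=T'$.

*Step 2: $D_T$ is irreducible if $|T|=2$ or $T$ is a nonexceptional cycle.* We first show that any two vertices of its polytope span an edge. This is clear if $|T|=2$.

For a cycle, suppose that two vertices do not span an edge. Their midpoint is then a convex combination that involves other vertices. This gives a nonzero affine dependence with at most two positive coefficients. Up to scale, the only linear dependence among the $\chi_f$ on a cycle is $\sum\sigma_f\chi_f=0$. It is affine only if half of the signs are positive. For a nonexceptional cycle there are then at least three of each sign, a contradiction.

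Now let $D_T=AA'$. Each vertex $p$ of the polytope is uniquely a sum $p_A+p_{A'}$ of vertices of the two summands, and every vertex of a summand occurs in this way. For each edge $[p,q]$,

$$p_A-q_A=\mu_{pq}(p-q),\qquad 0\le\mu_{pq}\le1.$$

Since $p-q$ has a coordinate $\pm1$, integrality gives $\mu_{pq}\in\{0,1\}$. Adding these equations around three noncollinear vertices shows that their three coefficients agree. So all coefficients are 0 or all are 1. One summand is therefore a point, and $A$ or $A'$ is a unit.

*Step 3: Exceptional cycles factor into two binomials.* Write such a cycle as $\{e,e',f,f'\}$, where $e'$ has the same direction as $e$. Then $a_ea_{e'}=a_fa_{f'}$, so $z_{e'}=z_fz_{f'}$ and

$$D_C=(1+z_f)(1+z_{f'}). \tag{4}$$

Both factors are irreducible by Step 2. The pair $\{f,f'\}$ determines $C$.

*Step 4: Eliminating nonexceptional cycles.* Suppose that $\sum_C\lambda_CN_C/D_C=0$ with rational $\lambda_C$, and let $C$ be nonexceptional. By Steps 1–3, the prime $D_C$ divides no other denominator. It does not divide $N_C$ either, since the polytope of $N_C$ is a proper subset of that of $D_C$ and cannot contain a translate of it. Clearing denominators and reducing modulo $D_C$ gives $\lambda_C=0$.

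*Step 5: Eliminating exceptional cycles.* Let $C$ be as in Step 3. Choose nonzero real values of $x$ on its four vertices so that

$$a_e=a_{e'}=2,\qquad a_f=a_{f'}=-2.$$

A chord of $C$ then has absolute value $1/4$, $1$ or $4$. Choose the remaining coordinates, all nonzero, so that no further edge has value $-2$. At this point, $1+z_f$ and $1+z_{f'}$ are the only binomials of their kind that vanish.

Multiply the remaining relation by $D_C$, cancel common factors in each term, and evaluate at this point. By (4), every other term keeps a vanishing factor in its numerator and none in its denominator. Hence $\lambda_CN_C=0$ there. This proves part (1).

In part (2), $z_{e'},z_f,z_{f'}$ take the values $1,-1,-1$. So $\lambda_C=0$ unless $\Pi_C=\{e',f\}$, after exchanging $f$ and $f'$ if necessary. In that case

$$\frac{N_C}{D_C}=\frac{z_f}{1+z_f}.$$

Moreover, $u$ and $v$ are opposite vertices of $C$, and its other two vertices are the ends of $e$ and $f$ outside $\{u,v\}$. Thus $f$ determines $C$. The surviving terms have unit numerators and pairwise nonassociate prime denominators, so their coefficients vanish too. □

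Let $c(e)$ be the number of cycles through $e$, and let $c(e;u,v)$ count those that also contain $u$ and $v$. Put

$$\Lambda(G)=\sum_ec(e)=\sum_C|C|.$$

Propositions 1–3 now give the main result.

**Theorem 1.** *Let $G$ be a comparison graph, and let $\Omega$ be any open set of judgment vectors that contains a consistent vector.*

*(1) Every form $F$ for $\xi^*$ on $\Omega$ satisfies $\ell_e(F)\ge c(e)$ for every edge $e$. Formula (3) attains all these bounds, so the minimum length is exactly $\Lambda(G)$.*

*(2) Let $w(a)$ be any selection of optimal weights, and let $u\ne v$. Every form $F$ for $w_u/w_v$ on $\Omega$ satisfies $\ell_e(F)\ge c(e;u,v)$ for every edge $e$.*

**Proof.** Vectors with algebraically independent coordinates over $\mathbb Q$ are dense. We can therefore choose such a vector $x^\circ>0$ whose consistent judgment vector $a^\circ$ lies in $\Omega$. The families in Proposition 3 remain independent when evaluated at $x^\circ$.

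Every $\xi_C$ vanishes at $a^\circ$, and implicit differentiation gives

$$\nabla\xi_C(a^\circ)\cdot h=\frac{\sum_{f\in C}\sigma_fh_f/a^\circ_f}{\sum_{f\in C}1/a^\circ_f}. \tag{5}$$

Fix a cycle $C$ and either direction. Take $h_f=\sigma_f$ on $C$ and $h_f=0$ elsewhere. Then (5) equals 1 for $C$. For any other cycle it has absolute value below 1, since that cycle has an edge outside $C$. The strict inequalities between these values persist for nearby $h$. By (3), for every $h$ in a nonempty open set,

$$\xi^*(a^\circ+\varepsilon h)=\xi_C(a^\circ+\varepsilon h)\quad\text{for all small }\varepsilon>0. \tag{6}$$

(1) By (5), (6) and Proposition 2, the space $V$ contains

$$\frac{\partial\xi_C}{\partial a_e}(a^\circ)=\frac{\sigma_e}{D_C(x^\circ)}$$

for every cycle $C\ni e$. These $c(e)$ numbers are independent over $\mathbb Q$, so $\ell_e(F)\ge c(e)$. Conversely, each $\xi_C$ is one application of rule 2 to the judgments on $C$, and (3) combines these by rule 3.

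(2) Let $C$ contain $e,u,v$, and direct it so that $\Pi_C$ runs from $u$ to $v$. Wherever (6) holds, Proposition 1 forces $w_u/w_v$ to equal

$$R_C(a)=\prod_{f\in\Pi_C}(a_f-\sigma_f\xi_C)^{\sigma_f}.$$

Hence $V$ contains

$$\frac{\partial R_C}{\partial a_e}(a^\circ)=-\sigma_e\,\frac{x^\circ_u}{x^\circ_v\,a^\circ_e}\cdot\frac{N_C(x^\circ)}{D_C(x^\circ)}.$$

Up to signs and a common nonzero factor, these are the values of the family in Proposition 3(2). They are independent, so $\ell_e(F)\ge c(e;u,v)$. □

**Corollary 1.** *For the BWM, with $\Omega$ as in Theorem 1, the minimum length of a form for $\xi^*$ is $(n-2)(2n-3)$. The same holds for the optimal ratio $w_B/w_W$. Forms for the upper endpoints of the interval weights of $B$ and $W$ have at least this total length, and so do forms for the lower endpoints.*

**Proof.** Each of the $2n-3$ edges lies on $n-2$ cycles, and every cycle contains $B$ and $W$. Theorem 1 gives the claim for $\xi^*$ and the lower bound for the ratio.

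By Proposition 1, all optimal weights have the same ratio $t=w_B/w_W$. On the closed set where $|\xi_C|=\xi^*$, it equals a smooth function of the judgments on $C$. These finitely many closed sets cover $\Omega$. Thus $t$ is continuous, and rule 3 attains the bound.

Finally, $w_B=tw_W$ throughout the optimal set, so the quotient of corresponding interval endpoints is $t$. □

### 3.3. The effect of the comparison graph

A graph is 2-connected if deleting any one criterion leaves it connected. Equivalently, any two judgments lie on a common cycle, so they can be checked against each other.

**Theorem 2.** *Let $G$ be 2-connected, with $n$ criteria and $m$ comparisons. Then*

$$\Lambda(G)\ge m(m-n+1).$$

*Equality holds exactly when $G$ consists of internally disjoint paths between two vertices. For $m=2n-3$, this means that $G$ is the BWM graph, up to labels and orientations.*

**Proof.** Put $r=m-n+1$. We use two standard facts about 2-connected graphs [12]. First, starting from any cycle $G_1$, there are 2-connected graphs $G_1\subset\dots\subset G_r=G$, each obtained from the previous one by adding an *ear*. This is a new path with distinct old ends and new interior vertices, if any. Second, any two distinct vertices of a 2-connected graph are joined by a path through any prescribed edge.

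Each ear thus adds a cycle through every old edge. Starting from a cycle through $e$ gives $c(e)\ge r$, which proves the inequality. If $G$ consists of $r+1$ internally disjoint paths between two vertices, then $c(e)=r$ for every $e$.

Otherwise, let $G_{k+1}$ be the first graph in an ear decomposition that is not of this kind. Then $k\ge2$, and $G_k$ consists of $u$–$v$ paths $P_1,\dots,P_{k+1}$. One end $p$ of the new ear is interior to a path, say $P_1$. By symmetry, assume that its other end $q$ is not on the segment of $P_1$ from $p$ to $u$. Let $e$ be an edge of that segment.

The segment extends to a $p$–$q$ path in two ways. If $q\in P_1$, continue along $P_2$ or $P_3$ to $v$, and then along $P_1$. If $q$ is interior to $P_2$, say, continue along $P_2$, or along $P_3$ and back along $P_2$. Hence $e$ lies on at least $k+2$ cycles of $G_{k+1}$, and on at least $r+1$ cycles of $G$. The inequality is strict.

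For $m=2n-3$, equality requires $n-1$ paths with $n-2$ interior vertices in total. At most one path is a single edge. So exactly one is, and every other path has one interior vertex. □

Now number the ordinary criteria $1,\dots,n-2$.

**Corollary 2.** *Let $n\ge5$, and let $\Omega$ be as in Theorem 1.*

*(1) If the comparisons $(j,j+1)$ are added to the BWM, the minimum length for $\xi^*$ is $\Theta(n^5)$.*

*(2) If the comparisons $(j,j+2)$ are added as well, the length is at least the Fibonacci number $\mathrm{Fib}_{n-2}$.*

*(3) If every pair is compared once, the minimum length is $\frac12\sum_{k=3}^n n!/(n-k)!\ge n!/2$.*

*The lower bounds $\mathrm{Fib}_{n-2}$ and $n!/2$ also hold for $w_B/w_W$ under every selection of optimal weights.*

**Proof.** (1) Deleting $B$ and $W$ from a cycle leaves at most two intervals of ordinary criteria, and each choice of intervals arises from boundedly many cycles. This gives $O(n^4)$ cycles. Conversely, there are on the order of $n^4$ pairs of disjoint intervals of length at least $n/4$, and each pair closes to a cycle through $B$ and $W$.

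(2) There are $\mathrm{Fib}_{n-2}$ increasing paths from $1$ to $n-2$ with steps 1 or 2. Each closes to a cycle through the edge $(B,W)$.

(3) The complete graph has $n!/(2k(n-k)!)$ cycles of length $k$. Those of length $n$ contain $B$ and $W$.

Theorem 1 gives all the claims. □

The framework of [5] names a few intermediate quantities and reuses them. A fixed number of such stages does not remove the obstruction.

**Corollary 3.** *Suppose that $\xi^*$ is expressed in $d$ stages on a set $\Omega$ as in Theorem 1. Each stage defines any number of forms in the judgments and in quantities named at earlier stages. If judgments and names occur $S$ times in total, then $S\ge\Lambda(G)^{1/d}$. For complete graphs, polynomial $S$ therefore requires $d$ to grow at least linearly in $n$.*

**Proof.** By induction, substituting the definitions turns a quantity of stage $k$ into a form of length at most $S^k$. Apply Theorem 1 and Corollary 2(3). □

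### 3.4. The secondary objective on the 1–9 scale

Let $G$ contain the BWM graph. Call an optimal solution of (1) *secondary-optimal* if, for every ordinary criterion $j$, changing $w_j$ alone cannot reduce the largest absolute deviation among the comparisons involving $j$. For the BWM this is the objective of model (25) in [5]. Any solution that minimizes the decreasingly sorted absolute deviations lexicographically also has this property.

**Theorem 3.** *For graphs containing the BWM graph, deciding whether $w_u<w_v$ in a secondary-optimal solution is P-hard under logarithmic-space reductions. This holds even if there are at most $5n$ comparisons, all judgments lie in $\{1,2,3,7\}$, $\xi^*=1$, $w_B/w_W=6$, and the secondary-optimal solution is unique.*

**Proof.** Evaluating a layered monotone circuit with alternating OR and AND layers and fan-in two is P-complete [13]. Put the inputs in layer 1, the OR gates in even layers, and the AND gates in the other odd layers. Each gate reads the preceding layer. Adding a one-input gate if necessary, assume that the output lies in an odd layer $K$.

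*Construction.* Take criteria $B$ and $W$, criteria $U_k,L_k$ in each layer $k=0,\dots,K$, and one criterion for each circuit node. Set $a_{BW}=7$ and

$$(a_{Bj},a_{jW})=\begin{cases}(1,2),&j=U_0,\\(7,2),&j=L_0,\\(3,2),&\text{otherwise.}\end{cases}$$

Give each criterion $j$ in layer $k\ge1$ the parents shown in Table 1. For each parent $p$, add the comparison $a_{pj}=1$. There are at most three parents per criterion, and the construction uses logarithmic space.

**Table 1.** Parents and offsets in layer $k$.

| Criterion $j$ | Parents | Offset $y_j$ |
|---|---|---|
| $U_k$ | $U_{k-1}$ | $4^{-k}$ |
| $L_k$ | $L_{k-1}$ | $-4^{-k}$ |
| True input | $U_0$ | $1/4$ |
| False input | $U_0,L_0$ | $0$ |
| OR gate | its inputs and $L_{k-1}$ | $0$ if true, $-4^{-k}$ if false |
| AND gate | its inputs and $U_{k-1}$ | $4^{-k}$ if true, $0$ if false |

Put $y_{U_0}=1$ and $y_{L_0}=-1$. Define $w_W=1$, $w_B=6$ and $w_j=2+y_j$.

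*Optimality.* Normalize every weight vector so that $W$ has weight 1. A vector with maximum deviation $\xi$ satisfies $7-\xi\le(1+\xi)(2+\xi)$, so $\xi\ge1$. Equality forces weights 6 and 3 for $B$ and $U_0$. The comparisons of $L_0$ with $B$ and $W$ then force its weight to be 1. In our vector $w$, the five comparisons among these four criteria have absolute deviation 1.

Let $j$ lie in layer $k\ge1$, and put $\rho=4^{1-k}$. Its parents have offsets in $\{-\rho,0,\rho\}$, not all zero. By Table 1, $y_j=0$ if both signs occur. If only one sign occurs, then $y_j=\pm\rho/4$ with that sign.

The signed deviations on $(B,j)$ and on a parent comparison $(p,j)$ are

$$-\frac{3y_j}{w_j}\qquad\text{and}\qquad\frac{y_p-y_j}{w_j}.$$

Their maximum and minimum are $\eta_j$ and $-\eta_j$, where $\eta_j=\rho/2$ if $y_j=0$, and $\eta_j=3\rho/(4w_j)$ otherwise. Since $7/4\le w_j\le9/4$, we have $\rho/3\le\eta_j\le\rho/2$.

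The comparison $(j,W)$ has absolute deviation at most $\rho/4$. A comparison of $j$ with a child has absolute deviation at most $(\rho/4+\rho/16)/(7/4)<\rho/3$. Hence $\eta_j$ is the largest absolute deviation at $j$, and $w$ is optimal with $\xi^*=1$.

For each comparison $f$ of $j$ with another criterion $i$, let $\delta_f$ be its deviation, signed so that it increases strictly with $w_j/w_i$. The secondary condition at $j$ is equivalent to

$$\max_f\delta_f+\min_f\delta_f=0. \tag{7}$$

We have shown that $w$ satisfies (7), with both extremes attained by comparisons with $B$ or with parents. The secondary condition also holds at $U_0$ and $L_0$, whose optimal weights are forced.

*Uniqueness.* We use a maximum principle of the kind familiar from Richman games [14]. Let $w'$ be secondary-optimal, and suppose that $\max_iw'_i/w_i>1$. Choose a maximizer $j$ in the earliest possible layer. This layer is at least 1.

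Then $w'_j/w'_i\ge w_j/w_i$ for all $i$, strictly when $i$ is $B$ or a parent of $j$. At $w'$ we get $\max_f\delta_f>\eta_j$ and $\min_f\delta_f\ge-\eta_j$, contradicting (7). The case $\min_iw'_i/w_i<1$ is symmetric, so $w'=w$.

Finally, the output criterion has smaller weight than $U_K$ exactly when the circuit is false. Since P is closed under complementation, the theorem follows. □

In [5], the secondary objective is solved independently for each criterion once $w_B/w_W$ is known. By Theorem 3, its extension to additional comparisons cannot be solved exactly in polylogarithmic time on polynomially many processors, unless $\mathrm P=\mathrm{NC}$.

## 4. Examples and comparison

### 4.1. Numerical examples

**Example 1.** Let $a_{BW}=10$, and let three ordinary criteria have $(a_{Bj},a_{jW})=(3,9),(4,6),(1,2)$. Their single-criterion terms in (2) are $1.4751$, $1.4689$ and $1.4641$.

The first two criteria have $p_j>a_{BW}$, and the third has $p_j<a_{BW}$. Eq. (20) of [5] therefore retains the first and third and returns $25/15\approx1.6667$. The true value comes from the second and third:

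$$\xi^*=\frac{24-2}{10+3}=\frac{22}{13}\approx1.6923.$$

Thus the two-criterion shortcut already fails on the scale 1–10, in line with [6].

**Example 2.** Take the consistent BWM system with $(x_B,x_1,x_2,x_W)=(8,2,\pi,1)$, and let $e=(B,1)$. By (5), the triangle and the quadrilateral through $e$ give the slopes

$$\frac27\qquad\text{and}\qquad\frac{2\pi}{(\pi+2)(\pi+4)}.$$

Their ratio is irrational, so every form for $\xi^*$ near this system contains $a_{B1}$ at least twice.

**Example 3.** For nine criteria, the shortest form for $\xi^*$ has length 105 with the 15 BWM comparisons. With all 36 comparisons, it has length 493,164.

### 4.2. Comparative analysis and discussion

A large number of cycles does not by itself force a long formula. The multiplicative model [4] minimizes $\max|\log(w_i/w_j)-\log a_{ij}|$. By the argument of Proposition 1, its value is the largest mean of $\sigma_f\log a_f$ around a cycle (see also [15]).

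For the BWM, let $M$ and $M'$ be the largest and smallest values of $\log(p_j/a_{BW})$. The largest mean is then

$$\max\{M/3,\ -M'/3,\ (M-M')/4\},$$

a form of length $O(n)$. On any graph it is the largest mean of a closed walk with at most $n$ steps. Splitting walks at their midpoints recursively gives a form of length $n^{O(\log n)}$. Table 2 shows the resulting separation between the two models.

**Table 2.** Length of a shortest form for the optimal value.

| Graph | Comparisons | Nonlinear model | Multiplicative model (upper bound) |
|---|---|---|---|
| BWM | $2n-3$ | $(n-2)(2n-3)$ | $O(n)$ |
| Corollary 2(2) | $4n-10$ | $2^{\Theta(n)}$ | $n^{O(\log n)}$ |
| Complete | $n(n-1)/2$ | $\Theta(n!)$ | $n^{O(\log n)}$ |

Three points delimit the results.

- **Real-valued judgments.** The length bounds need an open set of judgments. On a finite scale, one smooth function can interpolate the whole table of answers. Theorem 3 is our only hardness result for the integer scale.
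- **Continuous case distinctions.** Selecting an index and then reading its judgments, as Eq. (20) of [5] does, is generally discontinuous. Definition 1 admits such a rule only as a case distinction among the resulting expressions, and only if the result is continuous. Some restriction is necessary, since free discontinuous tests could simply identify the maximizing cycle.
- **Exact solutions.** The results do not obstruct numerical approximation, for example by bisection and shortest paths [7]. The weight difference in Theorem 3 can be exponentially small.

## 5. Conclusions and future studies

For real-valued judgments and the forms of Definition 1, listing the cycles gives a shortest formula for the optimal value of the nonlinear model. In particular, the all-pairs formula for the BWM is optimal when each of its terms counts as one smooth operation. No other 2-connected graph with as many criteria and comparisons has an equally short formula. Two further comparisons per criterion can force exponential length, even for the best-to-worst ratio under an arbitrary selection of optimal weights. On the 1–9 scale, additional comparisons make the secondary objective P-hard.

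Two questions remain. The first is whether similar length bounds hold when discontinuous tests are allowed but their lengths are counted. The second is how the minimum length depends on the tolerance when a formula only has to approximate $\xi^*$.
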